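# A SHORT PROOF OF THE SECOND ORDER APPROXIMATION IN THE PARTIALLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

We give a short proof of the second order approximation of Linton (1993, Theorem 1) for the local polynomial estimator of the partially linear model, with a fixed design and independent errors. Conditioning on the regressors reduces the moment calculations to the means of two quadratic forms. The standardised estimator and its truncated expansion are shown to have distribution functions within $O(n^{-1})$ of each other. This needs four moments of the equation error and twelve of the regressor errors, and no density. We make explicit two requirements of the original argument: a bound on the number of design points in a window, and normalisation by sample averages. Our variance constant agrees with Linton's when the equation error is homoskedastic, the kernel is even and the design is locally regular. In general his constant needs a correction, which we supply.

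KEYWORDS: Partially linear regression, local polynomial, second order approximation, conditioning, concentration function.

## 1. INTRODUCTION

In the regression model

$$y_1=\beta'Y_2+\theta(Z)+\epsilon, \tag{1}$$

with $\theta$ unknown, one can estimate $\beta$ by smoothing $y_1$ and $Y_2$ on $Z$ and regressing one set of residuals on the other. Robinson (1988) and Speckman (1988) established the first order properties of this estimator, in which the bandwidth plays no part.

Linton (1993, 1995) found how the bandwidth enters at second order. His main theorem compares the distribution of the standardised estimator $T$ with that of a three-term expansion $T^*$, and approximates the mean and variance of $T^*$. The proof splits the numerator and denominator of the estimator into leading, bias, linear and quadratic parts. It bounds these separately and then examines their products and covariances. The comparison of distributions also supposes that $T^*$ has a bounded density, which his assumptions do not imply. We know of no other proof. All our references to his statements are to the 1993 version, which we have not compared with the journal article.

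Our proof makes no such decomposition. Given the regressors, $T^*$ is an affine function of the equation errors, so its conditional mean and variance can be written down exactly. One elementary lemma on the weights and one application of a standard moment inequality then give everything that Linton obtains under his density proviso. A third lemma removes the proviso.

Several ingredients are borrowed. The matrix form of the estimator and conditioning on the regressors go back to Speckman (1988). Cattaneo, Jansson and Newey (2018) compute the analogues of our two expected quadratic forms in their first order theory for series estimators. The third lemma combines symmetrisation of characteristic functions, as in Götze (1979) and Bentkus and Götze (1999), with the colouring argument of Janson (2004). It does the work usually assigned to a Cramér condition; see, for example, Cattaneo, Farrell, Jansson and Masini (2024).

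The theorem as printed in 1993 is false in some of the cases that it covers, so it cannot be proved word for word. We make three changes, concerning the design, the normalisation and the variance constant, and show that none can be omitted. In the other respects our assumptions are weaker and our conclusions stronger.

Sections 2 and 3 describe the estimator and the assumptions. Section 4 states the theorem and compares it with the original, and Section 5 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The positive constants $C$ and $\kappa$ may change from line to line but do not depend on $n$, which is taken to be large.

## 2. ESTIMATION

The observations satisfy (1), with $Z_i\in\mathbb R^P$ and $Y_{2i}=G_2(Z_i)+\eta_i\in\mathbb R^D$. Stacking them gives

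$$y=Y\beta+\theta+\epsilon,\qquad Y=G+\eta,$$

where $Y$, $G$ and $\eta$ are $n\times D$ matrices.

Let $k$ be a kernel, $h$ a bandwidth and $N=nh^P$. Let $x(t)$ list the monomials in $t\in\mathbb R^P$ of degree less than $q$, beginning with $1$. Write $x_{ij}$ and $k_{ij}$ for the values of $x$ and $k$ at $(Z_j-Z_i)/h$. The leave-one-out local polynomial weights are $w_{ii}=0$ and

$$w_{ij}=N^{-1}e_1'\Omega_{ni}^{-1}x_{ij}k_{ij}\quad(j\ne i),\qquad \Omega_{ni}=N^{-1}\sum_{j\ne i}x_{ij}x_{ij}'k_{ij}, \tag{2}$$

where $e_1$ is the first coordinate vector. Put $W=(w_{ij})$, $M=I-W$ and $A=M'M$. The estimator $\widehat\beta$ regresses $My$ on $MY$, so that

$$\sqrt n(\widehat\beta-\beta)=S^{-1}X,\qquad S=n^{-1}Y'AY,\qquad X=n^{-1/2}Y'A(\theta+\epsilon). \tag{3}$$

It may be defined arbitrarily when $S$ is singular.

## 3. ASSUMPTIONS

A1. *The design points are fixed, may depend on $n$, and lie in a bounded domain $\Upsilon$. Their empirical distribution converges weakly to a positive density $f$. Every ball of radius $h$ contains at most $CN$ of them.*

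The last sentence is our first change. Linton uses such a bound, as C1 in the proof of his Lemma 3, and treats it as a consequence of his assumptions. It is not, and Example 2 below shows that his theorem fails without it. It holds for equally spaced designs and, by Chernoff's bound and the Borel–Cantelli lemma, for almost every i.i.d. design with a bounded density.

A2. *The variables $\epsilon_1,\dots,\epsilon_n,\eta_1,\dots,\eta_n$ are independent with mean zero. The variances $\sigma_i^2=\sigma_\epsilon^2(Z_i)$ of $\epsilon_i$, and the eigenvalues of $\Sigma_i=\Sigma_{\eta\eta}(Z_i)=\mathrm{Var}[\eta_i]$, lie in $[\kappa,C]$. Also $E\epsilon_i^4\le C$ and $E|\eta_i|^{12}\le C$.*

A3. *Let $g$ be $\theta$ or a component of $G_2$. For $z,\tilde z\in\Upsilon$, $g(\tilde z)$ differs from the Taylor polynomial of degree $q-1$ about $z$ by at most $C|\tilde z-z|^q$. The functions $f$, $\sigma_\epsilon^2$ and $\Sigma_{\eta\eta}$ are uniformly continuous.*

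A4. *$nh^{4q}\to0$ and $nh^{2P}\to\infty$. Equivalently, $h^{2q}$ and $N^{-1}$ are $o(n^{-1/2})$.*

A5. *The kernel is a continuous probability density with bounded support, and the eigenvalues of every $\Omega_{ni}$ are at least $\kappa$.*

Assumptions A2–A5 are Linton's, with fewer moments and with only those consequences of his smoothness conditions that we use.

## 4. ASYMPTOTIC EXPANSIONS

Fix $c\ne0$ in $\mathbb R^D$ and put

$$\overline\Sigma=n^{-1}\sum_i\Sigma_i,\qquad \Psi=n^{-1}\sum_i\sigma_i^2\Sigma_i,\qquad \sigma^2=c'\overline\Sigma^{-1}\Psi\overline\Sigma^{-1}c,\qquad a=\overline\Sigma^{-1}c/\sigma .$$

Then $a'\Psi a=1$ and $\kappa\le|a|\le C$. Let $\Delta=S-\overline\Sigma$ and $H=\overline\Sigma^{-1}\Delta$. The standardised estimator and Linton's truncated statistic are

$$T=\sqrt n\,c'(\widehat\beta-\beta)/\sigma=X'(I+H)^{-1}a,\qquad T^*=X'v,\quad v=(I-H+H^2)a. \tag{4}$$

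Our second change is that $\overline\Sigma$ and $\Psi$ are sample averages, where Linton takes their limits. For i.i.d. errors there is no difference. In general the limits cannot be used. If $D=1$ and $\Sigma_i=1$, using them multiplies $\mathrm{Var}[T^*]$ by $\Psi/\lim\Psi$. This ratio may approach one arbitrarily slowly, and so swamp the second order term.

### 4.1 Second Order Approximation for $T$

Define

$$d_j=\sum_iw_{ij}^2,\qquad t_j=a'\Sigma_j\big(\sigma_j^2I-\overline\Sigma^{-1}\Psi\big)a,$$

$$\mathcal B=\frac{a'(MG)'M\theta}{nh^{2q}},\qquad \mathcal V^*=h^P\sum_{i\ne j}A_{ij}^2\,\sigma_i^2\,a'\Sigma_ja+2h^P\sum_jd_jt_j .$$

The constant $\mathcal B$ is Linton's bias constant. As in his paper, $\pi=2/(4q+P)$ and $\mu=(4q-P)/\{2(4q+P)\}$, so that $\mu<1/2$.

THEOREM 1. *Suppose that A1–A5 hold, and let $\delta_n=h^{2q}+n^{-1}$. Then $\mathcal B$ and $\mathcal V^*$ are $O(1)$, and*

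(1.1) $\ \sup_x\big|\Pr[T\le x]-\Pr[T^*\le x]\big|=O(n^{-1})$;

(1.2) $\ \sup_nE[T^{*2}]<\infty$;

(1.3) $\ E[T^*]=\sqrt n\,h^{2q}\mathcal B+O(\delta_n)\ $ *and* $\ \mathrm{Var}[T^*]=1+n^{-1}h^{-P}\mathcal V^*+O(\delta_n)$.

*If $h=O(n^{-\pi})$, all three remainders are $O(n^{-1/2-\mu})$, and hence $o(n^{-2\mu})$.*

REMARK: Linton requires more than $\max\{12,\,32\mu/(3-4\mu)\}$ moments of both errors. Here the number does not grow with $\mu$, and the errors may be discrete.

### 4.2 The Variance Constant

Our third change concerns Linton's variance constant. With $s_i=\sigma_i^2a'\Sigma_ia$, it is

$$\mathcal V=h^P\sum_{i\ne j}s_i\,(W'W-2W)_{ij}^2 .$$

To compare it with $\mathcal V^*$, put

$$\mathcal V_1=2h^P\sum_jd_jt_j,\qquad \mathcal V_2=h^P\sum_{i,j}s_i(w_{ij}-w_{ji})^2 .$$

Call the design *locally regular* if $f\ge\kappa$ and, for each continuous $\varphi$ with bounded support,

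$$N^{-1}\sum_j\varphi\big((Z_j-Z_i)/h\big)-f(Z_i)\int\varphi\to0$$

uniformly over all but $o(n)$ of the indices $i$. Linton appeals to this kind of convergence for $\Omega_{ni}$. Let $k_0(t)=e_1'(\int xx'k)^{-1}x(t)k(t)$ be the equivalent kernel, and let $\alpha=\int k_0^2>0$.

THEOREM 2. *Suppose that A1–A5 hold.*

(2.1) *$\mathcal V^*=\mathcal V+\mathcal V_1-\mathcal V_2+o(1)$.*

(2.2) *If $\sigma_\epsilon^2$ is constant, then $\mathcal V_1=0$.*

(2.3) *If the design is locally regular, then $\mathcal V_1=2\alpha n^{-1}\sum_it_i/f(Z_i)+o(1)$, which tends to zero when $f$ is constant. If in addition $k$ is even, then $\mathcal V_2\to0$.*

When $h$ is of exact order $n^{-\pi}$, so that $N$ is of order $n^{2\mu}$, Linton's formula $\mathrm{Var}[T^*]=1+n^{-1}h^{-P}\mathcal V+o(n^{-2\mu})$ therefore holds if and only if $\mathcal V_1-\mathcal V_2\to0$. In particular, it holds for an even kernel and a locally regular design whenever $\sigma_\epsilon^2$ or $f$ is constant.

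The next two examples are not needed for the proofs. In both, $P=D=1$, $q=2$, $\Upsilon=[0,1]$, $h=n^{-2/9}$ and $\Sigma_i=1$. The errors are normal, and the kernel is smooth and even. The designs are triangular arrays, which Linton allows.

EXAMPLE 1 (the correction is needed). Let $f(z)=\sigma_\epsilon^2(z)=z+1/2$, and let $Z_i$ be the $i/n$ quantile of $f$. This design is locally regular. Here $t_i=\sigma_i^2/\Psi-1$ and $\Psi=13/12+O(n^{-1})$. By (2.3),

$$\mathcal V^*-\mathcal V\to2\alpha\int_0^1\Big\{\tfrac{12}{13}\big(z+\tfrac12\big)-1\Big\}dz=-\frac{2\alpha}{13}\ne0 .$$

EXAMPLE 2 (the bound in A1 is needed). Let $\sigma_i^2=1$ and $k(0)=0$. Put $m=\lfloor n/\log n\rfloor$ design points at $1/2$ and space the others equally. Linton's assumptions hold, since the equally spaced points alone give A5.

By (2), $w_{ij}=O(N^{-1})$ and $\sum_jw_{ij}^2\le N^{-1}(\sup k)\,e_1'\Omega_{ni}^{-1}e_1$. Hence $\|W\|_F^2=O(n/N)$ and $d_j=O(n/N^2)=o(1)$, so the diagonal of $W'W$ contributes $o(n/N)$ to $\|W'W\|_F^2$. The $m$ rows of $W$ belonging to the point $1/2$ are identical, sum to one, and have $O(N)$ nonzero entries. Therefore $\|W'W\|_F^2\ge\|W\|^4\ge\kappa m^2/N^2$, which dominates $n/N$. It follows that $\mathcal V\ge\kappa hm^2/N^2\to\infty$, whereas the original theorem asserts that $\mathcal V=O(1)$.

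## 5. CONCLUSIONS

The second order variance of $\widehat\beta$ comes from linearising a conditional sandwich formula. The off-diagonal entries of $A$ produce the inflation found by Linton, and they also smooth the distribution enough to make a density assumption unnecessary. The diagonal entries reweight the observations, which can matter when the equation error is heteroskedastic and the design is not uniform. We have not treated Linton's further results on standard errors and estimated bandwidths.

## APPENDIX

Section A contains three lemmas and Section B proves the theorems. Assumptions A1–A5 are in force throughout. We quote two classical inequalities.

*Whittle (1960).* Let $z=(z_1,\dots,z_n)'$ have independent entries with mean zero and $E|z_j|^{12}\le C_0$. For every vector $u$ and matrix $B$,

$$\|u'z\|_6\le C|u|,\qquad \|z'Bz-E[z'Bz]\|_6\le C\|B\|_F,$$

where $C$ depends only on $C_0$.

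*Esseen (1968).* For every real random variable $U$ and every $\lambda>0$,

$$\sup_x\Pr[|U-x|\le\lambda]\le C\lambda\int_0^{1/\lambda}|Ee^{\mathrm itU}|\,dt,$$

where $C$ is an absolute constant.

### A. PRELIMINARY LEMMAS

The bounds on $W$ in the first lemma are standard; compare Tsybakov (2009, Lemma 1.3).

LEMMA 1. *Uniformly in the indices:*

(i) *for $i\ne j$, $w_{ij}$ and $A_{ij}$ are $O(N^{-1})$, and they vanish unless $|Z_i-Z_j|\le Ch$;*

(ii) *$\|M\|\le C$, and the entries of $M\theta$ and $MG$ are $O(h^q)$;*

(iii) *$A_{jj}=1+d_j$ with $d_j=O(N^{-1})$, and $\kappa/N\le\sum_{i\ne j}A_{ij}^2\le C/N$ for each $j$.*

PROOF. The statement about $w_{ij}$ is immediate from (2) and A5. By A1, a ball of radius $Ch$ contains $O(N)$ design points. So the absolute row and column sums of $W$ are bounded, and $\|M\|\le C$. Since $A=I-W-W'+W'W$ and $w_{jj}=0$, we also obtain the rest of (i) and all of (iii) except the lower bound.

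By (2), $\sum_jw_{ij}x_{ij}=e_1$, so $M$ annihilates polynomials of degree less than $q$. Subtracting the Taylor polynomial about $Z_i$ and using A3 completes (ii). In particular $A$ annihilates constants, so $\sum_{i\ne j}A_{ij}=-A_{jj}\le-1$. This sum has $O(N)$ nonzero terms, and Cauchy–Schwarz gives the lower bound. ∎

Let $\Lambda=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Because $\epsilon$ is independent of $\eta$, (3) gives

$$b:=E[X\mid\eta]=n^{-1/2}Y'A\theta,\qquad \Gamma:=\mathrm{Var}[X\mid\eta]=n^{-1}Y'A\Lambda AY. \tag{5}$$

Put $\Theta=\Gamma-\Psi$.

LEMMA 2. *We have $Eb=n^{-1/2}(MG)'M\theta=O(\sqrt n\,h^{2q})$ and*

$$E\Delta=n^{-1}\sum_jd_j\Sigma_j+O(\delta_n),\qquad E\Theta=n^{-1}\sum_j\Big(2d_j\sigma_j^2+\sum_{i\ne j}A_{ij}^2\sigma_i^2\Big)\Sigma_j+O(\delta_n).$$

*Moreover, $\|b-Eb\|_6=O(h^q)$ and $\|\Delta\|_6+\|\Theta\|_6=O(n^{-1/2})$.*

PROOF. We have $b-Eb=n^{-1/2}\eta'A\theta$ and $|A\theta|\le C\sqrt n\,h^q$. The statements about $b$ thus follow from Lemma 1(ii) and Whittle's inequality.

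Both $S$ and $\Gamma$ have the form $n^{-1}Y'BY$, where $B=M'B_0M$ is symmetric and $\|B_0\|\le C$. The mean of such a form is

$$n^{-1}\sum_jB_{jj}\Sigma_j+n^{-1}(MG)'B_0MG=n^{-1}\sum_jB_{jj}\Sigma_j+O(h^{2q}).$$

Insert $A_{jj}=1+d_j$ and $(A\Lambda A)_{jj}=(1+d_j)^2\sigma_j^2+\sum_{i\ne j}A_{ij}^2\sigma_i^2$, and note that $d_j^2=O(N^{-2})=o(n^{-1})$. This gives the two means. By Lemma 1(iii) and A4, both are $o(n^{-1/2})$.

For a unit vector $e\in\mathbb R^D$, put $z=\eta e$. Then

$$e'(Y'BY-E[Y'BY])e=2(BGe)'z+z'Bz-E[z'Bz].$$

Since $|BGe|$ and $\|B\|_F$ are $O(\sqrt n)$, Whittle's inequality bounds this by $C\sqrt n$ in $L^6$. Polarisation gives the same bound for each entry of the matrix. ∎

The last lemma serves only to replace the bounded density in (1.1). For $\xi\in\mathbb R^D$, let

$$F(\xi)=\big|E[e^{\mathrm i\xi'X}\mid\eta]\big|.$$

LEMMA 3. *If $|\xi|\le n$, then $EF(\xi)\le\exp\{-\kappa\min(|\xi|^2,h^{-P})\}$.*

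PROOF. Let $\xi\ne0$, $r=|\xi|/\sqrt n$ and $u=n^{-1/2}AY\xi$. Then $F(\xi)=\prod_i|\phi_i(u_i)|$, where $\phi_i$ is the characteristic function of $\epsilon_i$.

By Lemma 1(i) and A1, each $u_i$ has some $\eta_j$ in common with at most $CN$ of the others. A greedy colouring therefore divides the indices into $K$ classes, with $2N\le K\le CN$, such that the $u_i$ in any one class are independent. Some classes may be empty. Hölder's inequality across the classes gives

$$EF(\xi)\le\prod_i\big(E|\phi_i(u_i)|^K\big)^{1/K}.$$

As $n/N=h^{-P}$, it suffices to show for each $i$ that

$$\big(E|\phi_i(u_i)|^K\big)^2\le1-\kappa\min(1,Nr^2). \tag{6}$$

Take an integer $1\le\ell\le N$ and a set of indices $J$, both to be chosen. Let tildes denote independent copies. Let $U$ be a sum of $\ell$ independent copies of $\epsilon_i-\tilde\epsilon_i$, independent of everything else, and put

$$V=n^{-1/2}\sum_{j\in J}A_{ij}\,\xi'(\eta_j-\tilde\eta_j),\qquad \tau=r^2\sum_{j\in J}A_{ij}^2 .$$

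The characteristic function of $U$ is $|\phi_i|^{2\ell}\ge|\phi_i|^K$. Hence

$$\big(E|\phi_i(u_i)|^K\big)^2\le\big(Ee^{\mathrm iUu_i}\big)^2\le E\big|E[e^{\mathrm iUu_i}\mid U]\big|^2\le E\cos(UV).$$

For the last step, factorise the conditional expectation over $j$ and bound the factors with $j\notin J$ by one.

By A2, $E(UV)^2\ge\kappa\ell\tau$ and $E(UV)^4\le C(\ell\tau)^2$. Since $\cos x\le1-x^2/2+x^4/24$, there is a constant $\tau_0>0$ such that

$$E\cos(UV)\le1-\kappa\ell\tau\qquad\text{whenever }\ell\tau\le\tau_0. \tag{7}$$

We can choose $J$ so that $\kappa\min(r^2,N^{-1})\le\tau\le\tau_0$. If $r^2A_{ii}^2\le\tau_0$, take $J=\{i\}$. Otherwise $r^2\ge\kappa$, so by Lemma 1(iii) the numbers $r^2A_{ij}^2$, $j\ne i$, have sum at least $\kappa/N$. Each of them is at most $Cn/N^2=o(1)$, by Lemma 1(i) and A4. Add indices $j\ne i$ to $J$ until $\tau$ first reaches $\kappa/N$. At that point $\tau=o(1)$.

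Finally, take $\ell=\lfloor\min(N,\tau_0/\tau)\rfloor\ge1$. Then $\kappa\min(1,Nr^2)\le\ell\tau\le\tau_0$, and (7) gives (6). ∎

### B. PROOF OF THEOREMS

PROOF OF THEOREM 1

Lemma 1 shows that $\mathcal B$ and $\mathcal V^*$ are $O(1)$.

(1.1) Consider the event

$$\mathcal G=\{\|H\|\le1/2,\ \|\Theta\|\le1,\ |b-Eb|\le1\},$$

which depends only on $\eta$. By Lemma 2, Markov's inequality and A4, $\Pr[\mathcal G^c]=O(n^{-3}+h^{6q})=O(n^{-1})$. On $\mathcal G$ we have $|v|\ge|a|/4$ and

$$E[|X|^2\mid\eta]=|b|^2+\operatorname{tr}\Gamma\le C. \tag{8}$$

By (4), $T-T^*=-X'(I+H)^{-1}H^3a$ on $\mathcal G$. Hence

$$E[(T-T^*)^21_{\mathcal G}]\le CE\|\Delta\|^6=O(n^{-3}),$$

and so $\Pr[|T-T^*|>1/n]=O(n^{-1})$. As in Sargan and Mikhail (1971) and Linton's proof, we use

$$\big|\Pr[T\le x]-\Pr[T^*\le x]\big|\le\Pr[|T-T^*|>1/n]+\Pr[|T^*-x|\le1/n].$$

If $T^*$ is assumed to have a uniformly bounded density, (1.1) is now proved.

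Without that assumption, apply Esseen's inequality to $X'v/|v|$, conditionally on $\eta$. On $\mathcal G$ this gives

$$\Pr[|T^*-x|\le1/n\mid\eta]\le\frac Cn\int_0^n\max_{|\xi|=t}F(\xi)\,dt. \tag{9}$$

Write the bound of Lemma 3 at $|\xi|=t$ as $\gamma^D$, where $\gamma=\gamma(t)\le1$. The sphere of radius $t$ contains a $\gamma$-net of at most $C(1+t/\gamma)^{D-1}$ points. By (8), $F$ has Lipschitz constant at most $C$ on $\mathcal G$. Bounding the maximum over the net by the sum, we get

$$E\Big[1_{\mathcal G}\max_{|\xi|=t}F(\xi)\Big]\le C\gamma+C(1+t/\gamma)^{D-1}\gamma^D\le C(1+t)^{D-1}\big(e^{-\kappa t^2}+e^{-\kappa h^{-P}}\big).$$

By A4, $h^{-P}\ge n^{P/(4q)}$, so the integral of the right side over $[0,n]$ is bounded. Taking expectations in (9) and adding $\Pr[\mathcal G^c]$ gives $\Pr[|T^*-x|\le1/n]=O(n^{-1})$, uniformly in $x$.

(1.2) and (1.3) The vector $v$ depends only on $\eta$, so (5) gives

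$$E[T^*]=E[v'b],\qquad \mathrm{Var}[T^*]=\mathrm{Var}[v'b]+E[v'\Gamma v]. \tag{10}$$

Write $v'b=a'b+(v-a)'b$. By Lemma 2, $\|v-a\|_3=O(n^{-1/2})$, and therefore

$$\|(v-a)'b\|_2\le\|v-a\|_3\|b\|_6=O(h^{2q}+n^{-1/2}h^q)=O(\delta_n).$$

The variable $a'b$ has mean $\sqrt n\,h^{2q}\mathcal B$ and variance $O(h^{2q})$. This gives the formula for $E[T^*]$ and shows that $\mathrm{Var}[v'b]=O(\delta_n)$.

Next multiply out $v'\Gamma v=v'(\Psi+\Theta)v$:

$$v'\Gamma v=1+a'\Theta a-2a'\Delta\overline\Sigma^{-1}\Psi a+R.$$

Every term of $R$ contains between two and five factors $\Delta$ or $\Theta$, so $E|R|=O(n^{-1})$ by Hölder's inequality and Lemma 2. Substituting $E\Theta$ and $E\Delta$ from that lemma gives

$$E[v'\Gamma v]=1+n^{-1}\sum_{i\ne j}A_{ij}^2\sigma_i^2a'\Sigma_ja+2n^{-1}\sum_jd_jt_j+O(\delta_n)=1+N^{-1}\mathcal V^*+O(\delta_n).$$

With (10) this proves (1.3), which implies (1.2). The last assertion of the theorem holds because $2q\pi=1/2+\mu$ and $\mu<1/2$. ∎

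PROOF OF THEOREM 2

Each double sum below has $O(nN)$ nonzero terms of size $O(N^{-2})$, and is multiplied by $h^P=N/n$. We may therefore discard $o(nN)$ terms, or alter every term by $o(N^{-2})$, at a cost of $o(1)$. In particular, by Lemma 1(i) and uniform continuity, we may interchange $\sigma_i^2$ with $\sigma_j^2$, and $\Sigma_i$ with $\Sigma_j$.

(2.1) For $i\ne j$, $(W'W-2W)_{ij}=A_{ij}+(w_{ji}-w_{ij})$. Square this in the definition of $\mathcal V$. The two squares give $\mathcal V^*-\mathcal V_1+o(1)$ and $\mathcal V_2$. By antisymmetry, the cross term equals

$$h^P\sum_{i\ne j}(s_i-s_j)A_{ij}(w_{ji}-w_{ij})=o(1).$$

(2.2) In this case $\Psi=\sigma_\epsilon^2\overline\Sigma$, so every $t_j$ is zero.

(2.3) Apply local regularity to the entries of $xx'k$ and to $k_0^2$. By (2), uniformly over all but $o(n)$ indices $i$ and over $j\ne i$,

$$w_{ij}=\frac{k_0((Z_j-Z_i)/h)+o(1)}{Nf(Z_i)},\qquad \sum_jw_{ij}^2=\frac{\alpha+o(1)}{Nf(Z_i)}.$$

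Since $\mathcal V_1=2h^P\sum_{i,j}w_{ij}^2t_i+o(1)$, the formula for $\mathcal V_1$ follows. Its leading term vanishes for constant $f$, because $\sum_it_i=0$.

If $k$ is even, $\int xx'k$ has no entries linking monomials of even and odd degree, so $k_0$ is even. Then $w_{ij}-w_{ji}=o(N^{-1})$ unless $i$ or $j$ is exceptional, and $\mathcal V_2\to0$. ∎
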